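# The Exact Speed–Accuracy Exponent of Distributed Sparse Regression via Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Scutari, Sun and Honnappa proved that the proximal gradient method, applied to a consensus-penalized LASSO, attains the centralized statistical error in a number of rounds linear in the dimension $d$. They argued from experiments that this cost cannot be avoided. We determine its exact exponent. Suppose each agent holds $n$ Gaussian samples of an $s$-sparse linear model with noise variance $\sigma^2$, and let $n_\varepsilon=2s\log(d/s)(1+\sigma^2/\varepsilon)$. If the network has subpolynomial size and mixing time, and holds more than $n_\varepsilon$ samples by a constant factor, then the best stable tuning reaches squared error $\varepsilon$ in
$$(d/s)^{\,1-n/n_\varepsilon+o(1)}$$
rounds, for $n\le n_\varepsilon$. The lower bound is nonasymptotic and holds on every graph. It rests on showing that every accurate solution of the penalized problem has many nonzero entries, whatever the two penalty parameters. The upper bound uses a decreasing $\ell_1$ parameter and improves the known guarantee polynomially whenever $n/n_\varepsilon$ stays away from zero. We also prove a local lower bound for a broad class of methods that only average iterates.

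## 1 Introduction

Consider $m$ agents connected by an undirected graph. Agent $i$ observes
$$y_i=X_i\theta^*+w_i,\qquad X_i\in\mathbb R^{n\times d},\tag{1}$$
where $\theta^*$ is $s$-sparse. The total sample size is $N=mn$. Ji et al. (2023a) give each agent a copy $\theta_i$ of the parameter, stack the copies into $\boldsymbol\theta\in\mathbb R^{md}$, and minimize
$$G_\lambda(\boldsymbol\theta)=\frac1{2N}\sum_{i=1}^m\|y_i-X_i\theta_i\|^2+\frac1{2m\gamma}\|\boldsymbol\theta\|_V^2+\frac\lambda m\|\boldsymbol\theta\|_1.\tag{2}$$
Here $V=(I-W)\otimes I_d$, and $W$ is a gossip matrix. The proximal gradient method for (2) is a form of distributed gradient descent (DGD):
$$\begin{aligned}\psi_i^t&=\theta_i^t-\frac\beta\gamma\Big(\theta_i^t-\sum_kW_{ik}\theta_k^t\Big)+\frac\beta nX_i^\top(y_i-X_i\theta_i^t),\\ \theta_i^{t+1}&=\mathop{\rm argmin}_{\|\theta\|_1\le R}\ \tfrac12\|\theta-\psi_i^t\|^2+\beta\lambda_t\|\theta\|_1 .\end{aligned}\tag{3}$$
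Each iteration takes one communication round. With $\lambda_t\equiv\lambda$, they show that (3) reaches error $\mathcal O(\sigma^2s\log d/N)$ in $\widetilde{\mathcal O}(dm/(1-\rho))$ rounds, where $1-\rho$ is the spectral gap of $W$.

### 1.1 Challenges and open problems

Ji et al. call the factor $d$ a speed–accuracy dilemma, and attribute it to the fact that (3) averages iterates and not gradients. Their theorems, however, are upper bounds for one family of tunings.

A lower bound faces two obstacles. First, a large smoothness constant does not force a small stepsize. The centralized LASSO loss has smoothness of order $d/N$, yet it admits constant stepsizes (Agarwal et al., 2012). Second, showing that a large $\gamma$ fails for the usual $\lambda$ is not enough, because $\lambda$ can be retuned with $\gamma$.

This leaves three questions. (i) Is the factor $d$ necessary when all parameters are optimized? (ii) How much speed is gained by giving up some accuracy? (iii) Does the obstruction extend to other methods that average iterates?

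### 1.2 Major contributions

Our answers are stated in terms of
$$\ell=\log\frac ds,\qquad \omega=\frac{\varepsilon}{\sigma^2+\varepsilon},\qquad n_\varepsilon=\frac{2s\ell}{\omega}.\tag{4}$$
To leading order, $n_\varepsilon$ is the sample size at which the centralized LASSO has worst-case squared error $\varepsilon$ (Donoho et al., 2011). The proofs do not use this interpretation.

1. **Accurate solutions have many nonzeros.** For a suitable signal and any $\lambda$, $\gamma$ and graph, a minimizer of (2) with error at most $\varepsilon$ has at least about $s(d/s)^{1-n/n_\varepsilon}$ nonzero entries (Theorem 3).

2. **The exact exponent.** The optimal number of rounds of (3) is $(d/s)^{1-n/n_\varepsilon+o(1)}$ (Theorems 6 and 7, Corollary 8). The exponent is thus the fraction of the required data that one agent lacks.

3. **Other averaging methods.** When $n<2s\ell$, the exponent $1-n/(2s\ell)$ also limits the local convergence of methods with adaptive stepsizes, unlimited local steps and exact averaging, provided their messages have bounded $\ell_1$ norm (Theorem 9).

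### 1.3 Related works

**Distributed optimization algorithms:** For strongly convex losses, the dilemma of DGD is analyzed by Yuan et al. (2016). In high dimension, the bound of Ji et al. (2023a) is the best we know for (3), and we know of no published lower bound. Methods that mix gradient information before thresholding need a number of rounds at most logarithmic in $d$. These include adapt-then-combine DGD (Ji et al., 2023b), DGD$^2$ (Maros and Scutari, 2022) and gradient tracking (Maros et al., 2025). Theorem 6 proves a polynomial separation between them and (3). Yuan et al. (2021) observe that averaging sparse iterates destroys sparsity, and call this the curse of primal averaging.

**Centralized methods:** Decreasing $\lambda$ to keep the iterates sparse is the continuation idea of Hale et al. (2008) and Xiao and Zhang (2013). Comparison with a problem restricted to some coordinates is the witness method of Wainwright (2009). Our lower bound restricts to the complement of the support and truncates the loss.

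**Communication constraints:** Braverman et al. (2016), Amiraz et al. (2021) and Fonseca and Nadler (2023) study the number of bits needed for sparse estimation. Such bounds do not limit the rounds of (3), since one round can carry $d$ real numbers per link.

**Tools:** Lemma 2 is a counting version of the fact that a Gaussian polytope contains a large Euclidean ball (Gluskin, 1989; Wojtaszczyk, 2010). The two-step energy in Lemma 5 comes from the study of neural networks with parallel updates (Goles and Olivos, 1980; Marcus and Westervelt, 1989).

### 1.4 Notation and paper organization

Section 2 gives the setting. Section 3 studies the minimizers of (2), and Section 4 the algorithms. All proofs are in the appendix.

**Notation:** The $j$th column of $X_i$ is $x_{ij}$, and $X_{iI}$ collects the columns in $I$. Bold symbols are stacked over agents. We write $\theta_{\rm av}=\frac1m\sum_i\theta_i$ and $\boldsymbol\theta_\perp=\boldsymbol\theta-1\otimes\theta_{\rm av}$, and set
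$$r_i(\boldsymbol\theta)=y_i-X_i\theta_i,\qquad {\rm err}(\boldsymbol\theta)=\frac1m\sum_i\|\theta_i-\theta^*\|^2 .$$
The number of nonzero entries is $\|\cdot\|_0$, and $\|\boldsymbol\theta\|_V^2=\boldsymbol\theta^\top V\boldsymbol\theta$. Soft-thresholding at level $\tau$ is ${\rm ST}_\tau$, and $\bar\Phi$ is the standard normal upper tail.

## 2 Setup and Background

### 2.1 Problem setting

The entries of the $X_i$ are i.i.d. $\mathcal N(0,1)$. Independently, those of the $w_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$. This is the model of Ji et al. with identity covariance. We assume $s\le d/2$ and let $S$ be a set of size $s$ containing the support of $\theta^*$. A signal is *flat* if its entries on $S$ have the same nonzero magnitude.

### 2.2 Network setting

The matrix $W$ is symmetric, stochastic and compliant with the graph, and $\rho=\|W-11^\top/m\|<1$. Hence
$$(1-\rho)\|\boldsymbol\theta_\perp\|^2\le\|\boldsymbol\theta\|_V^2\le2\|\boldsymbol\theta\|^2 .$$

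### 2.3 Round complexity

A *tuning* consists of $\beta,\gamma>0$, a radius $R\in(0,\infty]$, and a nonincreasing sequence $(\lambda_t)$ that is eventually equal to some $\lambda>0$. Runs start at $\boldsymbol\theta^0=0$.

**Definition 1.** A run is *stable* if it converges to a point $\hat{\boldsymbol\theta}$ with $\max_i\|\hat\theta_i\|_1<R$ that is Lyapunov stable for the final update map. That is, trajectories started close enough to $\hat{\boldsymbol\theta}$ remain in any prescribed neighborhood of it.

The *round complexity* $T^\star(\varepsilon)$ is the least $T$ for which some nonrandom tuning has the following property. For each $s$-sparse $\theta^*$ with $\|\theta^*\|\le B$, with probability at least $1/2$, the run is stable and ${\rm err}(\boldsymbol\theta^t)\le\varepsilon$ for all $t\ge T$.

The limit of a stable run minimizes $G_\lambda$. Stability therefore asks that the algorithm solve (2) and tolerate arbitrarily small perturbations of the answer. The stepsize of Ji et al., with an inactive ball constraint, gives a stable run. The definition also allows stepsizes far above the inverse smoothness constant.

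Our lower bounds are nonasymptotic. We match them in the following regime.

**Assumption 1.** As $d\to\infty$, for a constant $c_0>0$:

- (a) $s\to\infty$, $s\le d^{1-c_0}$ and $n/\log d\to\infty$;
- (b) $B^2\ge2\varepsilon$, and $m$, $1/(1-\rho)$, $1/\omega$ and $\log(B^2/\varepsilon)$ are all $d^{o(1)}$;
- (c) $n/n_\varepsilon\to\alpha\in[0,1]$ and $\liminf N/n_\varepsilon>1$.

Under Assumption 1, $\ell\ge c_0\log d$, and both $n/s$ and $N/s$ are $d^{o(1)}$.

## 3 Solution Analysis and Statistical Limits

For $u>0$, define
$$K(u)=\frac d4\,\bar\Phi(u),\qquad \pi(u)=4m(2d+1)^{n+1}e^{-K(u)/8}.$$

**Lemma 2.** With probability at least $1-\pi(u)$, for every agent $i$ and every $a\in\mathbb R^n$, at least $K(u)$ indices $j\notin S$ satisfy $x_{ij}^\top a\ge u\|a\|$.

A minimizer with fewer than $K(u)$ nonzeros must therefore have $n\lambda\ge u\|r_i\|$ for every $i$. In other words, $\lambda$ is at the level required by a *single* agent. The next theorem shows that such a minimizer misses a signal that a single agent would miss.

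Fix $\varepsilon>0$ and $\delta\in(0,1]$. Let $\theta^*$ be flat, with
$$\|\theta^*\|^2=(1+\delta)\varepsilon,\qquad\text{and set}\qquad u=\sqrt{2(1+\delta)\,\ell\, n/n_\varepsilon}+6/\sqrt\delta .\tag{5}$$

**Theorem 3.** Under (5), fix any $\lambda,\gamma>0$. With probability at least $1-\pi(u)-2e^{-ms/2}$, every minimizer $\hat{\boldsymbol\theta}$ of $G_\lambda$ with ${\rm err}(\hat{\boldsymbol\theta})\le\varepsilon$ satisfies $\|\hat{\boldsymbol\theta}\|_0\ge K(u)$.

*Proof.* See Appendix B, which also proves Lemma 2.

The bound holds however small $\gamma$ is. By contrast, the centralized LASSO has a solution with at most $N$ nonzeros.

## 4 Distributed Gradient Descent Algorithm

### 4.1 Lower bound

Two deterministic lemmas turn Theorem 3 into a bound on the number of rounds.

**Lemma 4.** Suppose that $\|x_{ij}\|^2\ge n/2$ for all $i,j$. Then the limit of a stable run satisfies $\beta\|\hat{\boldsymbol\theta}\|_0\le4N$.

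**Lemma 5.** Every convergent run satisfies $\|\boldsymbol\theta^t\|^2\le2\beta t\|\mathbf y\|^2/n$ for all $t$.

Lemma 5 does not assume that the objective decreases along the run.

**Theorem 6.** Under (5), fix any $\lambda,\gamma>0$. The following holds with probability at least $1-\pi(u)-2e^{-ms/2}-2md\,e^{-n/16}$, simultaneously for all $\beta$, all $R$ and all nonincreasing schedules ending at $\lambda$. If the run is stable and its limit has error at most $\varepsilon$, then $\beta\le4N/K(u)$, and
$${\rm err}(\boldsymbol\theta^t)>\varepsilon\qquad\text{for all }\ t<\frac{\delta^2\omega}{384}\cdot\frac{K(u)}N .\tag{6}$$

*Proof.* See Appendix C, which also proves Lemmas 4 and 5.

If $\varepsilon=\mathcal O(\sigma^2s/n)$, then $u=\mathcal O(1)$ for $\delta=1$, and (6) gives $\Omega(\omega d/N)$ rounds on every graph. The pair $(\lambda,\gamma)$ may also be selected from a fixed finite grid after seeing the data. This multiplies only the term $2e^{-ms/2}$ by the size of the grid.

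### 4.2 Matching upper bound

**Theorem 7.** Under Assumption 1 there are a nonrandom tuning with $R=\infty$ and numbers
$$T=(d/s)^{1-\alpha+o(1)},\qquad \bar K=s(d/s)^{1-\alpha+o(1)}$$
with the following property. Uniformly over $s$-sparse $\theta^*$ with $\|\theta^*\|\le B$, with probability $1-o(1)$:

- the run is stable;
- $\|\theta_i^t\|_0\le\bar K$ for all $i$ and $t$;
- $\max_i\|\theta_i^t-\theta^*\|^2\le\varepsilon$ for all $t\ge T$.

*Proof.* See Appendix D. The tuning is given in (11) and (16).

**Corollary 8.** Under Assumption 1,
$$T^\star(\varepsilon)=(d/s)^{1-\alpha+o(1)} .$$

*Proof.* See Appendix E.

Table 1 lists some cases. There $\varepsilon_p=2\sigma^2s\ell/p$ is the leading-order LASSO error with $p$ samples, and the first three rows assume $s\ell/n\to0$.

| Target error | Exponent of $d/s$ |
|---|---|
| $\kappa\varepsilon_N$, with $\kappa>1$ fixed and $m\to\infty$ | $1$ |
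| $\kappa\varepsilon_N$, with $1<\kappa\le m$ both fixed | $1-\kappa/m$ |
| $\varepsilon_n/g$, with $1\le g<m$ and $g$ fixed | $1-1/g$ |
| Any $\varepsilon$ allowed by Assumption 1, with $\sigma=0$ | $1-n/(2s\ell)$ |

*Table 1: Round complexity of (3) under Assumption 1.*

We draw three conclusions.

**(i) Where the known bound is tight.** If $m\to\infty$ and $s=d^{o(1)}$, centralized accuracy takes $d^{1+o(1)}$ rounds. This proves the scaling asserted by Ji et al. More strongly, any unbounded gain over the error $\varepsilon_n$ of an isolated agent already has this cost.

**(ii) Where it can be improved.** Constant factors in the error change the exponent. Halving the error of an isolated agent takes $(d/s)^{1/2+o(1)}$ rounds, on any admissible network with at least three agents.

**(iii) Communication cost.** Up to time $T$, each link carries at most $s(d/s)^{2(1-\alpha)+o(1)}$ nonzero numbers, compared with the cost of order $d^2$ in Ji et al. By Theorem 3, the exponent of the message size $\bar K$ is also optimal when $\alpha<1$.

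### 4.3 Methods that only average iterates

Consider any method whose rounds have the following form. Agent $i$ forms $v_i=\sum_kW^t_{ik}\theta_k^t$, where $W^t$ is doubly stochastic. Starting from $v_i$, it performs finitely many steps
$$\theta\leftarrow{\rm ST}_\tau(\theta+X_i^\top a),\qquad a\in\mathbb R^n,\ \tau\ge0,\tag{7}$$
and transmits the result $\theta_i^{t+1}$. The matrices $W^t$ and the pairs $(a,\tau)$ may be chosen in any way, even with knowledge of $\theta^*$.

This class contains (3) with $\beta\le\gamma$ and time-varying parameters. It also allows stochastic gradients, projections on $\ell_1$ balls, exact local proximal steps, and exact averaging by a server.

Let $\theta^*$ have support $S$ and sign vector $z$. Call a round *sign-consistent* if the output of each step (7) has the signs $z$ on $S$. Define the shrinkage bias and the off-support mass by
$$D_t=\langle z,\theta^*-\theta_{\rm av}^t\rangle,\qquad M_t=\frac1m\sum_i\|(\theta_i^t)_{S^c}\|_1 .$$

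**Theorem 9.** Let $u_0=(\sqrt n+2\sqrt{\log(md)})/\sqrt s$. With probability at least $1-\pi(u_0)-d^{-2}$, every sign-consistent round of every such method satisfies
$$D_t-D_{t+1}\le\frac s{K(u_0)}\,(M_t+M_{t+1}).\tag{8}$$
In particular, suppose that $\theta^*$ is flat, that all agents start at $\theta^*/2$, and that $\|\theta_i^t\|_1\le R$ for all $i,t$. Then reducing ${\rm err}$ by a factor of four through sign-consistent rounds takes at least $K(u_0)\|\theta^*\|_1/(8sR)$ rounds.

*Proof.* See Appendix F.

Under Assumption 1 with $\sigma=0$, we have $K(u_0)/s=(d/s)^{1-\alpha+o(1)}$, which agrees with Corollary 8. Inequality (8) also explains why adapt-then-combine DGD escapes the bound. It transmits vectors before thresholding, so its $M_t$ grows linearly with $d$.

## 5 Concluding Remarks

The cost of penalty-based DGD is governed by the number of coordinates that an agent cannot rule out with its own data. This number bounds the support of an accurate solution from below. The support in turn limits the stable stepsize, and the stepsize limits the speed.

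The results have limits. Corollary 8 does not resolve factors $d^{o(1)}$, which include the dependence on the graph. It concerns isotropic designs and stable runs with constant $\beta$ and $\gamma$. Its upper bound uses continuation in $\lambda$, and we do not claim that a constant $\lambda$ attains it. For oscillating runs and variable stepsizes, we prove only the local bound of Theorem 9.

# Appendix

## A Standard facts

**(F1) Gaussian tails** (Vershynin, 2012). A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+t$. If $p\ge q$, its least singular value is at least $\sqrt p-\sqrt q-t$. Each bound fails with probability at most $e^{-t^2/2}$. The Chernoff bound also gives $\mathbb P(\chi_n^2\le n/2)\le e^{-n/16}$.

**(F2) Relative deviations** (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma). Let $P_p$ be the empirical measure of $p$ samples from $P$, and let $\mathcal A$ be a class of VC dimension at most $v$. Then
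$$\mathbb P\Big(\sup_{A\in\mathcal A}\frac{P(A)-P_p(A)}{\sqrt{P(A)}}>t\Big)\le4(2p+1)^ve^{-pt^2/4}.$$

**(F3) Proximal gradient** (Beck, 2017, Chapter 10). Let $F=f+g$ have a minimizer, where $f$ is convex with $1/\beta$-Lipschitz gradient and $g$ is closed and convex. The proximal gradient map with stepsize $\beta$ is nonexpansive. Its iterates converge to a minimizer, $F(x^t)$ is nonincreasing, and
$$F(x^t)-F(v)\le\frac{\|x^0-v\|^2}{2\beta t}\qquad\text{for every }v.$$
The last bound follows by summing $2\beta(F(x^{k+1})-F(v))\le\|x^k-v\|^2-\|x^{k+1}-v\|^2$.

## B Proofs of Lemma 2 and Theorem 3

### B.1 Proof of Lemma 2

The case $a=0$ is trivial. For $a\ne0$, the half-space $\{x:x^\top a\ge u\|a\|\}$ has Gaussian measure $\bar\Phi(u)$, and half-spaces have VC dimension $n+1$. Apply (F2) to the $d-s\ge d/2$ columns outside $S$, with $t=\sqrt{\bar\Phi(u)}/2$. Every such half-space then contains at least $(d-s)\bar\Phi(u)/2\ge K(u)$ columns, except with probability at most $\pi(u)/m$. A union bound over the agents finishes the proof. $\square$

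### B.2 Proof of Theorem 3

Write $b=\|\theta^*\|$, $\nu^2=\sigma^2+b^2$ and $\mu=(b/\nu)\sqrt{n/s}$. Then $\mu^2\le(1+\delta)n\omega/s$, so $u-\mu\ge6/\sqrt\delta$. Put $h=n\lambda/u$.

We work on the event of Lemma 2. Let $\hat{\boldsymbol\theta}$ be a minimizer with $\|\hat{\boldsymbol\theta}\|_0<K(u)$. We show that ${\rm err}(\hat{\boldsymbol\theta})>\varepsilon$.

**Step 1: The residuals are small.** Fix $i$. By Lemma 2, some coordinate $j$ is zero at every agent and satisfies $x_{ij}^\top r_i(\hat{\boldsymbol\theta})\ge u\|r_i(\hat{\boldsymbol\theta})\|$. The consensus penalty has zero gradient in that coordinate. Optimality therefore gives $|x_{ij}^\top r_i(\hat{\boldsymbol\theta})|\le n\lambda$. Hence $\|r_i(\hat{\boldsymbol\theta})\|\le h$ for all $i$.

**Step 2: A witness with truncated loss.** For $e\in\mathbb R^n$ let
$$\phi(e)=\max_{\|r\|\le h}\big\{\langle r,e\rangle-\tfrac12\|r\|^2\big\}.$$
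This function is convex, nonnegative and differentiable. Its gradient is the projection of $e$ on the ball of radius $h$. Let $\Omega$ be the sum of the two penalties in (2), and define
$$H(\boldsymbol\theta)=\frac1N\sum_i\phi(r_i(\boldsymbol\theta))+\Omega(\boldsymbol\theta).$$
By Step 1, $H$ and $G_\lambda$ have the same subdifferential at $\hat{\boldsymbol\theta}$. So $\hat{\boldsymbol\theta}$ minimizes $H$.

Let $\tilde{\boldsymbol\theta}$ be the least-norm minimizer of $H$ among vectors that vanish on $S$ at every agent. Put $\tilde r_i=\nabla\phi(r_i(\tilde{\boldsymbol\theta}))$. Then $\|\tilde r_i\|\le h$, and $\tilde r_i$ is a function of $(\mathbf y,\mathbf X_{S^c})$ alone.

Split $\hat{\boldsymbol\theta}=\hat{\boldsymbol\theta}_S+\mathbf v$ into its parts on $S$ and on $S^c$. Both penalties are sums over the $d$ coordinates, so $\Omega(\hat{\boldsymbol\theta})\ge\Omega(\mathbf v)+\frac\lambda m\|\hat{\boldsymbol\theta}_S\|_1$. The optimality of $\tilde{\boldsymbol\theta}$ gives
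$$\Omega(\mathbf v)-\Omega(\tilde{\boldsymbol\theta})-\frac1N\sum_i\langle\tilde r_i,X_i(v_i-\tilde\theta_i)\rangle\ge0 .$$
Together with the convexity of $\phi$, these inequalities yield
$$0\ge H(\hat{\boldsymbol\theta})-H(\tilde{\boldsymbol\theta})\ge\frac\lambda m\|\hat{\boldsymbol\theta}_S\|_1-\frac1N\sum_i\langle X_{iS}^\top\tilde r_i,\hat\theta_{iS}\rangle .$$
Multiplying by $N/h$, we obtain
$$u\|\hat{\boldsymbol\theta}_S\|_1\le\sum_i\langle X_{iS}^\top\tilde r_i/h,\hat\theta_{iS}\rangle .\tag{9}$$

**Step 3: Gaussian conditioning.** Regress the rows of $X_{iS}$ on the responses:
$$X_{iS}=y_i\theta_S^{*\top}/\nu^2+Z_i .$$
The rows of the $Z_i$ are i.i.d. centered Gaussian vectors with covariance at most $I_s$, independent of $(\mathbf y,\mathbf X_{S^c})$. Set
$$\xi_i=Z_i^\top\tilde r_i/h,\qquad f_i=(\|y_i\|/\nu-\sqrt n)_+ .$$
Given $(\mathbf y,\mathbf X_{S^c})$, the vector $\boldsymbol\xi$ is centered Gaussian with covariance at most $I_{ms}$. The norm $\|f\|$ is a 1-Lipschitz function of $\mathbf y/\nu$, and $\mathbb Ef_i^2\le{\rm Var}(\|y_i\|/\nu)\le1$. By (F1), both $\|\boldsymbol\xi\|$ and $\|f\|$ are at most $2\sqrt{ms}$ with probability at least $1-2e^{-ms/2}$. This event does not depend on the choice of $\hat{\boldsymbol\theta}$.

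Since $\theta^*$ is flat and $b\le\nu$, the $i$th term in (9) is at most
$$\frac{\sqrt n+f_i}{\nu}\,|\langle\theta^*,\hat\theta_i\rangle|+\|\xi_i\|\|\hat\theta_i\|\ \le\ \mu\|\hat\theta_{iS}\|_1+(f_i+\|\xi_i\|)\|\hat\theta_i\| .$$
Summing over $i$ and using Cauchy–Schwarz gives
$$(u-\mu)\|\hat{\boldsymbol\theta}_S\|_1\le4\sqrt{ms}\,\|\hat{\boldsymbol\theta}\| .\tag{10}$$

**Step 4: The error is large.** Let $x=\|\hat{\boldsymbol\theta}\|/\sqrt m$. By flatness and (10), $\frac1m\sum_i\langle\theta^*,\hat\theta_i\rangle\le4bx/(u-\mu)$. Therefore
$${\rm err}(\hat{\boldsymbol\theta})\ge b^2-\frac{8bx}{u-\mu}+x^2\ge b^2\Big(1-\frac{16}{(u-\mu)^2}\Big)\ge(1+\delta)\Big(1-\frac{4\delta}9\Big)\varepsilon>\varepsilon.\qquad\square$$

## C Proofs of Lemma 4, Lemma 5 and Theorem 6

### C.1 Proof of Lemma 4

Near $\hat{\boldsymbol\theta}$ the ball constraint is inactive. The final update is then $\boldsymbol\theta\mapsto{\rm ST}_{\beta\lambda}(A\boldsymbol\theta+\mathbf c)$ for a fixed vector $\mathbf c$ and the symmetric matrix
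$$A=I-\frac\beta n\,{\rm diag}(X_i^\top X_i)-\frac\beta\gamma V .$$
For small $\boldsymbol\Delta$, this map sends $\hat{\boldsymbol\theta}+\boldsymbol\Delta$ exactly to $\hat{\boldsymbol\theta}+\Pi(A\boldsymbol\Delta)$, where $\Pi$ is the projection on a product cone $\mathcal C$. Each factor of $\mathcal C$ is $\mathbb R$, a half-line or $\{0\}$, according to whether the corresponding entry of $|A\hat{\boldsymbol\theta}+\mathbf c|$ is above, at or below $\beta\lambda$.

Let $I_i$ be the support of $\hat\theta_i$, and suppose that $\beta\|X_{iI_i}\|^2/n=1+q$ with $q>1$. Take $\boldsymbol\Delta^0\in\mathcal C$ to be a small multiple of a top right singular vector of $X_{iI_i}$, placed in block $i$. Define $\boldsymbol\Delta^{t+1}=\Pi(A\boldsymbol\Delta^t)$. Since $\Pi$ does not change the support coordinates,
$$\langle\boldsymbol\Delta^0,\boldsymbol\Delta^1\rangle=\langle\boldsymbol\Delta^0,A\boldsymbol\Delta^0\rangle\le-q\|\boldsymbol\Delta^0\|^2 .$$
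Thus $\|\boldsymbol\Delta^1\|\ge q\|\boldsymbol\Delta^0\|$.

Projection on a convex cone satisfies $\|\Pi x\|^2=\langle\Pi x,x\rangle$, and $\langle x,v\rangle\le\langle\Pi x,v\rangle$ for $v\in\mathcal C$. Hence, for $t\ge1$,
$$\|\boldsymbol\Delta^t\|^2=\langle\boldsymbol\Delta^t,A\boldsymbol\Delta^{t-1}\rangle=\langle A\boldsymbol\Delta^t,\boldsymbol\Delta^{t-1}\rangle\le\|\boldsymbol\Delta^{t+1}\|\,\|\boldsymbol\Delta^{t-1}\| .$$
The ratios of successive norms are therefore nondecreasing, and $\|\boldsymbol\Delta^t\|\ge q^t\|\boldsymbol\Delta^0\|$. However small $\boldsymbol\Delta^0$ is, the trajectory leaves a fixed neighborhood of $\hat{\boldsymbol\theta}$. This contradicts stability.

It follows that $2n/\beta\ge\|X_{iI_i}\|^2\ge\|X_{iI_i}\|_F^2/n\ge|I_i|/2$. Summing over $i$ proves the lemma. $\square$

### C.2 Proof of Lemma 5

Define the symmetric function
$$\mathcal E_\lambda(\boldsymbol\theta,\boldsymbol\theta')=\frac{\|\boldsymbol\theta-\boldsymbol\theta'\|^2}{2\beta}+\frac{\langle\boldsymbol\theta,V\boldsymbol\theta'\rangle}\gamma+\frac{\langle\mathbf r(\boldsymbol\theta),\mathbf r(\boldsymbol\theta')\rangle}n+\lambda(\|\boldsymbol\theta\|_1+\|\boldsymbol\theta'\|_1).$$
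By (3), $\boldsymbol\theta^{t+1}$ minimizes the $1/\beta$-strongly convex function $\mathcal E_{\lambda_t}(\cdot,\boldsymbol\theta^t)$ over the feasible set. Put $\boldsymbol\theta^{-1}=0$ and $E_t=\mathcal E_{\lambda_t}(\boldsymbol\theta^t,\boldsymbol\theta^{t-1})$. Comparing with the feasible point $\boldsymbol\theta^{t-1}$, and using $\lambda_{t+1}\le\lambda_t$, we get
$$E_{t+1}\le E_t-\frac1{2\beta}\|\boldsymbol\theta^{t+1}-\boldsymbol\theta^{t-1}\|^2 .$$
Now $E_0=\|\mathbf y\|^2/n$, and $E_t\to2mG_\lambda(\hat{\boldsymbol\theta})\ge0$. Hence
$$\sum_{t\ge0}\|\boldsymbol\theta^{t+1}-\boldsymbol\theta^{t-1}\|^2\le2\beta\|\mathbf y\|^2/n .$$
The vector $\boldsymbol\theta^t$ is a sum of at most $t$ of these increments. Cauchy–Schwarz gives the claim. $\square$

### C.3 Proof of Theorem 6

By (F1), except with probability $2md\,e^{-n/16}$, we have $\|x_{ij}\|^2\ge n/2$ for all $i,j$, and $\|\mathbf y\|^2\le4N\nu^2\le8N(\sigma^2+\varepsilon)$. Theorem 3 and Lemma 4 then give $\beta\le4N/K(u)$.

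If ${\rm err}(\boldsymbol\theta^t)\le\varepsilon$, the triangle inequality and Lemma 5 give
$$\frac{\delta^2\varepsilon}6\le(\sqrt{1+\delta}-1)^2\varepsilon\le\frac{\|\boldsymbol\theta^t\|^2}m\le\frac{64\,tN(\sigma^2+\varepsilon)}{K(u)} .$$
This is (6). $\square$

## D Proof of Theorem 7

We identify a small set $U$ of coordinates and analyze the run restricted to $U$. We then show that the true run never leaves $U$. Throughout, $d$ is large, constants may depend on $c_0$, and all estimates are uniform in $\theta^*$. "With high probability" means with probability $1-o(1)$.

Set $\eta=(\log d)^{-1/4}$ and $\zeta=(m\log d)^{-2}$. For $0\le k\le J$ define
$$\lambda_{(k)}=(1+\zeta)^{J-k}(1-\eta)\sqrt{\varepsilon/s},\qquad e_k=\sqrt s\,\lambda_{(k)},\tag{11}$$
where $J$ is the least positive integer for which $\zeta e_0^2\ge\sigma^2+B^2$. By Assumption 1(b), $J=d^{o(1)}$. Write $G_k=G_{\lambda_{(k)}}$.

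**Step 1: Oracle solutions and the set $U$.** Let $\vartheta^k$ minimize $G_k(1\otimes\vartheta)$ over vectors supported on $S$, and put $q_i^k=y_i-X_i\vartheta^k$. These depend only on $(\mathbf X_S,\mathbf w)$, and not on $\gamma$. For some $g$ with $\|g\|_\infty\le1$,
$$\vartheta_S^k-\theta_S^*=(\mathbf X_S^\top\mathbf X_S)^{-1}(\mathbf X_S^\top\mathbf w-N\lambda_{(k)}g).$$
With high probability, the singular values of $\mathbf X_S$ lie within $2\sqrt s$ of $\sqrt N$, and the projection of $\mathbf w$ on its range has norm at most $2\sigma\sqrt s$. Since $N\ge n_\varepsilon$, we have $s/N\le1/(2\ell)$ and $\sigma^2s/N\le\varepsilon/(2\ell)$. Hence, for all $k$,
$$\|\vartheta^k-\theta^*\|\le(1+\mathcal O(\eta^2))\,e_k .\tag{12}$$

Write $\mathbf w=\sigma\mathbf w_0$ with $\mathbf w_0$ standard Gaussian. Then $\mathbf q^k$ is the image under $[\mathbf X_S,\mathbf w_0]$ of a vector of squared norm
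$$\sigma^2+\|\vartheta^k-\theta^*\|^2\le(1+o(1))\,e_k^2/\omega .$$
Apply (F1) to this matrix and to its $m$ blocks, noting that $s=o(n)$ when $\alpha>0$. With high probability, for all $k$,
$$\frac{\|\mathbf q^k\|^2}N\le(1+o(1))\frac{e_k^2}\omega,\qquad\text{and, if }\alpha>0,\qquad\max_i\frac{\|q_i^k\|^2}n\le(1+o(1))\frac{e_k^2}\omega .\tag{13}$$
Note that $e_k^2/\omega=\lambda_{(k)}^2n_\varepsilon/(2\ell)$. Define
$$U=S\cup\{j:\ |x_{ij}^\top q_i^k|>(1-\eta)n\lambda_{(k)}\text{ for some }i,k\}.$$

Condition on $(\mathbf X_S,\mathbf w)$ satisfying (13). If $\alpha>0$, each $j\notin S$ lies in $U$ with probability at most
$$2m(J+1)\exp\big(-(1-o(1))\,\ell n/n_\varepsilon\big)=(d/s)^{-\alpha+o(1)} .$$
By Markov's inequality, $|U|\le\bar K$ with high probability, for a nonrandom integer $\bar K=s(d/s)^{1-\alpha+o(1)}$ with $\bar K\le d$. If $\alpha=0$, take $\bar K=d$.

For $j\notin S$, put
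$$p_j^k=\Big(\frac1N\Big|\sum_ix_{ij}^\top q_i^k\Big|-(1-\eta)\lambda_{(k)}\Big)_+ .$$
A variable $Z\sim\mathcal N(0,v^2)$ satisfies $\mathbb E(|Z|-\tau)_+^2\le v^2e^{-\tau^2/(2v^2)}$. By (13) and Assumption 1(c), there is $c>0$ such that, conditionally,
$$\mathbb E\|p^k\|^2\le d\lambda_{(k)}^2e^{-(1+c)\ell}=e_k^2(d/s)^{-c}.$$
Markov's inequality and a union bound over $k$ give, with high probability,
$$\|p^k\|\le\zeta e_k\qquad\text{for all }k.\tag{14}$$

**Step 2: Design bounds and the tuning.** With high probability,
$$\|v\|\le\frac{2\|\mathbf Xv\|}{\sqrt N}+\frac{C\|v_{S^c}\|_1}{\sqrt s}\qquad\text{for all }v\in\mathbb R^d.\tag{15}$$
To see this, let $s_0=\lfloor c_0s/32\rfloor$, so that $s_0\log d\le N/64$. By (F1), all matrices $\mathbf X_{S\cup I}$ with $|I|\le s_0$ have singular values in $[\sqrt N/2,3\sqrt N/2]$, except with probability $2d^{s_0}e^{-N/32}=o(1)$.

As in Candès et al. (2006), let $v'$ keep the entries of $v$ on $S$ and its $s_0$ largest other entries. Then $v-v'$ is a sum of $s_0$-sparse blocks whose norms total at most $a=\|v_{S^c}\|_1/\sqrt{s_0}$. So $\|v'\|\le2\|\mathbf Xv\|/\sqrt N+3a$ and $\|v\|\le\|v'\|+a$, which proves (15).

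Next, take a union bound in (F1) over agents and over sets of size $\bar K$. With high probability,
$$\max_i\frac{\|X_{iU}\|^2}n\le L:=2+\frac{18\bar K\log d}n=(d/s)^{1-\alpha+o(1)} .$$
With high probability we also have $\max_{i,j}\|x_{ij}\|\le2\sqrt n$ and $\|\mathbf y\|^2\le2N(\sigma^2+B^2)$. Choose
$$\gamma=\frac{\zeta\omega(1-\rho)}{4L},\qquad\beta=\frac\gamma3,\qquad T_0=\Big\lceil\frac1{\beta\zeta}\Big\rceil,\qquad T=JT_0 .\tag{16}$$
Stage $k<J$ consists of the times $kT_0\le t<(k+1)T_0$, and stage $J$ of all $t\ge T$. In stage $k$ we use $\lambda_t=\lambda_{(k)}$. Thus $T=(d/s)^{1-\alpha+o(1)}$.

**Step 3: Sublevel sets.** Let every $\theta_i$ be supported on $U$. Put
$$\boldsymbol\Delta=\boldsymbol\theta-1\otimes\vartheta^k,\qquad\Gamma_k(\boldsymbol\theta)=G_k(\boldsymbol\theta)-G_k(1\otimes\vartheta^k).$$
We claim that
$$\Gamma_k(\boldsymbol\theta)\le5\zeta e_k^2\quad\Longrightarrow\quad\|\mathbf r(\boldsymbol\theta)-\mathbf q^k\|^2\le24N\zeta e_k^2\quad\text{and}\quad\|\boldsymbol\Delta\|=\mathcal O(\eta^4)\,e_k .\tag{17}$$

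Write
$$Q=\frac1N\sum_i\|X_i\Delta_i\|^2,\qquad P=\frac{\|\boldsymbol\Delta_\perp\|^2}m,\qquad\Lambda=\lambda_{(k)}\|(\Delta_{\rm av})_{S^c}\|_1 .$$
Expanding the squares and using $\|\boldsymbol\theta\|_1/m\ge\|\theta_{\rm av}\|_1$, we get
$$\begin{aligned}\Gamma_k\ge\frac Q2&+\Big[\frac{(1-\rho)P}{2\gamma}-\frac1N\sum_i\langle q_i^k,X_i\Delta_{\perp i}\rangle\Big]\\&+\Big[\lambda_{(k)}(\|\theta_{\rm av}\|_1-\|\vartheta^k\|_1)-\frac1N\langle\mathbf q^k,\mathbf X\Delta_{\rm av}\rangle\Big].\end{aligned}$$

We have $\frac1N\sum_i\|X_i\Delta_{\perp i}\|^2\le LP$. By (13) and (16), the first bracket is therefore at least
$$\frac{2LP}{\zeta\omega}-\sqrt{\frac{2e_k^2LP}\omega}\ \ge\ \frac{LP}{\zeta\omega}-\frac{\zeta e_k^2}2\ \ge\ LP-\frac{\zeta e_k^2}2 .$$

In the second bracket, the coordinates in $S$ contribute a nonnegative amount, by the optimality of $\vartheta^k$. Each $j\notin S$ contributes at least $(\eta\lambda_{(k)}-p_j^k)|\Delta_{{\rm av},j}|$. By (14), the bracket is at least $\eta\Lambda-\zeta e_k\|\Delta_{\rm av}\|$.

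By (15),
$$\|\Delta_{\rm av}\|\le2\sqrt Q+2\sqrt{LP}+C\Lambda/e_k.\tag{18}$$
So $\zeta e_k\|\Delta_{\rm av}\|\le Q/4+LP/2+6\zeta^2e_k^2+C\zeta\Lambda$. Since $\zeta=o(\eta)$, we conclude that
$$\Gamma_k+\zeta e_k^2\ge\frac Q4+\frac{LP}2+\frac{\eta\Lambda}2 .$$
If $\Gamma_k\le5\zeta e_k^2$, this gives $Q\le24\zeta e_k^2$. With (18), it also gives $\|\boldsymbol\Delta\|^2=m(\|\Delta_{\rm av}\|^2+P)=\mathcal O(m\zeta)e_k^2$. As $m\zeta\le\eta^8$, claim (17) follows.

**Step 4: The restricted run.** Let $(\boldsymbol\theta^t)$ denote the run with all coordinates outside $U$ held at zero. On that subspace, the smooth part of $mG_k$ has a gradient with Lipschitz constant at most $L+2/\gamma\le1/\beta$. So (F3) applies. We show by induction that
$$\Gamma_k(\boldsymbol\theta^t)\le5\zeta e_k^2\qquad\text{throughout stage }k.\tag{19}$$
By monotonicity, it suffices to check the start of each stage. For $k=0$, we have $\Gamma_0(0)\le\|\mathbf y\|^2/(2N)\le\zeta e_0^2$.

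Suppose (19) holds for some $k<J$, and let $\boldsymbol\theta=\boldsymbol\theta^{(k+1)T_0}$. By (17) and (F3),
$$\Gamma_k(\boldsymbol\theta)\le\frac{e_k^2}{2m\beta T_0}\le\zeta e_k^2 .$$
Since $G_k(1\otimes\vartheta^{k+1})\ge G_k(1\otimes\vartheta^k)$,
$$\Gamma_{k+1}(\boldsymbol\theta)\le\Gamma_k(\boldsymbol\theta)+\zeta\lambda_{(k+1)}\big(\|\vartheta^{k+1}\|_1-\|\theta_{\rm av}\|_1\big)\le\zeta e_k^2+\zeta e_{k+1}\|\vartheta^{k+1}-\theta_{\rm av}\| .$$
By (12) and (17), the last norm is at most $3e_{k+1}$. This proves (19) for $k+1$.

For $t\ge T$, the bounds (12), (17) and (19) give
$$\max_i\|\theta_i^t-\theta^*\|\le(1+\mathcal O(\eta^2))(1-\eta)\sqrt\varepsilon\le\sqrt\varepsilon .$$
By (F3), the restricted run converges to a minimizer $\hat{\boldsymbol\theta}$ of $G_J$ on the subspace.

**Step 5: The true run stays in $U$.** We show that, with high probability,
$$|x_{ij}^\top r_i(\boldsymbol\theta^t)|\le(1-\eta/2)\,n\lambda_t\qquad\text{for all }i,\ \text{all }j\notin U\text{ and all }t.\tag{20}$$

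Fix $j\notin S$. The set $U\setminus\{j\}$, the run restricted to it, and the vectors $\mathbf q^k$ are jointly independent of the $j$th column of $\mathbf X$. When $j\notin U$, that run equals $(\boldsymbol\theta^t)$. Let $t_1=T+d^2$. A Gaussian tail bound and a union bound show that, except with probability $2md(t_1+1)d^{-9/2}=o(1)$,
$$|x_{ij}^\top(r_i(\boldsymbol\theta^t)-q_i^k)|\le3\sqrt{\log d}\;\|r_i(\boldsymbol\theta^t)-q_i^k\|$$
for all $i$, all $j\notin U$ and all $t\le t_1$, where $k$ is the stage of $t$. By (17) and (19), the right side is at most
$$3\sqrt{24N\zeta s\log d}\;\lambda_{(k)}=\mathcal O(m\sqrt\zeta)\,n\lambda_{(k)}=o(\eta)\,n\lambda_{(k)} .$$
Here we used $N\ge2c_0s\log d$.

For $t\ge t_1$, claim (17) gives $\|\boldsymbol\theta^T-\hat{\boldsymbol\theta}\|\le e_J$. The optimality of $\hat{\boldsymbol\theta}$ and (F3) then yield
$$\frac{\|\mathbf r(\boldsymbol\theta^t)-\mathbf r(\hat{\boldsymbol\theta})\|^2}{2N}\le G_J(\boldsymbol\theta^t)-G_J(\hat{\boldsymbol\theta})\le\frac{e_J^2}{2m\beta d^2}.$$
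Since $s/\beta\le d^{1+o(1)}$, it follows that
$$|x_{ij}^\top(r_i(\boldsymbol\theta^t)-r_i(\boldsymbol\theta^{t_1}))|\le4n\lambda_{(J)}\sqrt{s/(\beta d^2)}=o(\eta)\,n\lambda_{(J)} .$$
These estimates and the definition of $U$ prove (20).

By (20), soft-thresholding sets every coordinate outside $U$ to zero. So the true run equals the restricted run, by induction on $t$.

Finally, (20) passes to the limit with a strict margin. The final update map therefore sends a neighborhood of $\hat{\boldsymbol\theta}$ into the subspace supported on $U$. It is continuous, and near $\hat{\boldsymbol\theta}$ it agrees on that subspace with the restricted map, which is nonexpansive. Hence $\hat{\boldsymbol\theta}$ is Lyapunov stable. $\square$

## E Proof of Corollary 8

The upper bound is Theorem 7. For $\alpha=1$, the lower bound follows from $T^\star\ge1$.

For $\alpha<1$, take $\delta=(\log d)^{-1/2}$ in (5). The signal has norm at most $B$, and $u^2/2=(\alpha+o(1))\ell$. Therefore $K(u)=s(d/s)^{1-\alpha+o(1)}$. This exceeds $n\log d+\log m$ by a power of $d$, so the probability in Theorem 6 tends to one, uniformly in $(\lambda,\gamma)$.

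For any tuning as in Definition 1, the event of Theorem 6 must then meet the success event, which has probability at least $1/2$. Hence
$$T^\star\ge\frac{\delta^2\omega K(u)}{384N}=(d/s)^{1-\alpha+o(1)} .\qquad\square$$

## F Proof of Theorem 9

The vector $X_iz/\sqrt s$ is standard Gaussian. By (F1), $\|X_iz\|\le su_0$ for all $i$, with probability at least $1-d^{-2}$. We work on this event and on that of Lemma 2 at level $u_0$.

We have ${\rm ST}_\tau(x)=x-\tau g$, where $g$ is a subgradient of $\|\cdot\|_1$ at ${\rm ST}_\tau(x)$. Summing the steps of a sign-consistent round gives
$$\theta_i^{t+1}-v_i=X_i^\top a_i-\tau_ig_i,\qquad\tau_i\ge0,\quad\|g_i\|_\infty\le1,\quad(g_i)_S=z_S .$$
Taking the inner product with $z$,
$$\langle z,\theta_i^{t+1}-v_i\rangle\le s\,(u_0\|a_i\|-\tau_i).$$
By Lemma 2, at least $K(u_0)$ entries of $\theta_i^{t+1}-v_i$ outside $S$ are at least $u_0\|a_i\|-\tau_i$. Hence
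$$K(u_0)\,(u_0\|a_i\|-\tau_i)\le\|(\theta_i^{t+1})_{S^c}\|_1+\|(v_i)_{S^c}\|_1 .$$
Combine the two inequalities and average over $i$. Since $W^t$ is doubly stochastic, $v_{\rm av}=\theta^t_{\rm av}$ and $\frac1m\sum_i\|(v_i)_{S^c}\|_1\le M_t$. This proves (8).

For the last claim, $D_0=\|\theta^*\|_1/2$. If ${\rm err}(\boldsymbol\theta^t)\le\|\theta^*\|^2/16$, then $D_t\le\sqrt s\,\|\theta^*\|/4=\|\theta^*\|_1/4$. By (8), each round lowers $D$ by at most $2sR/K(u_0)$, and the bound follows. $\square$
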